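# On the rank of mixed 0,1 polyhedra under multi-term disjunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cornuéjols and Li proved that a mixed 0,1 program with $n$ binary variables needs, in the worst case, exactly $n$ rounds of mixed integer cuts. These cuts come from disjunctions with two terms. How many rounds are needed when every disjunction with $k$ convex terms is allowed? We show that the answer is exactly $\lceil n/\lfloor\log_2k\rfloor\rceil$ for all $k\ge2$. The extremal example has one continuous variable. For pure 0,1 programs with no feasible solution, we show that the worst case is $n/(\log_2k+\Theta(\log\log k))$ for large $k$, up to an additive constant. Finally, we show that mixed integer rank $n$ is attained by a program with one continuous variable and only $n+1$ constraints besides nonnegativity.

**Key words.** disjunctive cut – mixed integer cut – split cut – rank – mixed 0,1 program – entropy

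## 1. Introduction

Let $P\subseteq[0,1]^n\times\mathbb R^p_+$ be a rational polyhedron. The set $P_I\equiv\{(x,y)\in P\mid x\in\{0,1\}^n\}$ is a *mixed 0,1 program with $n$ binary variables*. It is *pure* if $p=0$. For an integer $k\ge2$, a *$k$-term disjunction* is a list $D_1,\dots,D_k$ of convex subsets of $\mathbb R^{n+p}$, possibly empty, whose union contains $\{0,1\}^n\times\mathbb R^p_+$. The terms may have any shape and may involve the continuous variables.

Let $R\subseteq[0,1]^n\times\mathbb R^p_+$ be closed and convex. A linear inequality is a *$k$-term cut* for $R$ if, for some $k$-term disjunction, it is valid for each of the sets $R\cap D_i$. The *$k$-term closure* $R^1$ is the set of points that satisfy all these cuts. It is a closed convex subset of $R$, and it can only grow when $R$ grows. Put $R^0\equiv R$ and $R^r\equiv(R^{r-1})^1$. The *$k$-term rank* of $P$ is the smallest $r$ such that $P^r=Conv(P_I)$. Ranks for other families of cuts are defined in the same way. Throughout, $n\ge1$ and $\log$ denotes the logarithm in base 2.

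Gomory's mixed integer cuts are particular 2-term cuts. Cornuéjols and Li [6] proved that the maximum mixed integer rank is $n$. Their lower bound is attained by the cropped cube of Chvátal, Cook and Hartmann [3],
$$C_n\equiv\Big\{x\in[0,1]^n\ \Big|\ \sum_{j\in J}x_j+\sum_{j\notin J}(1-x_j)\ge\tfrac12\ \text{ for all }J\subseteq\{1,\dots,n\}\Big\}.$$
Our main result determines the maximum rank for every number of terms.

**Theorem 1.** *For every $k\ge2$, the largest $k$-term rank of a mixed 0,1 program with $n$ binary variables is*
$$\left\lceil \frac{n}{\lfloor\log k\rfloor}\right\rceil .$$
*A single polytope, with one continuous variable, attains this value for all $k$.*

Thus, in the worst case, nothing improves on enumerating $\lfloor\log k\rfloor$ binary variables in each round. In particular, $n$ rounds are still needed when mixed integer cuts are replaced by the cuts from all disjunctions with three convex terms.

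The pure case is harder, and for infeasible programs the answer is different.

**Theorem 2.** *(i) For every $k\ge2$, the $k$-term rank of $C_n$ is at least*
$$\frac{n}{\log k+61\log\log 8k}.$$
*(ii) For every $k\ge8$, each polytope in $[0,1]^n$ with no integer point has $k$-term rank at most*
$$2+\frac{n}{\log k+\log\log k-3}.$$

By Theorems 1 and 2(i), the maximum $k$-term rank over all pure programs is $\Theta(n/\log k)$ for $2\le k\le2^n$. It is $(1+o(1))\,n/\log k$ when $k\to\infty$ and $\log k=o(n)$. By (ii), for fixed $k>256$ and large $n$, no infeasible pure program attains the value in Theorem 1. We have not tried to optimize the constant 61.

The description of $C_n$ has $2^n$ constraints. With one continuous variable, rank $n$ needs far fewer.

**Theorem 3.** *The polytope*
$$T_n\equiv\Big\{(x,y)\in\mathbb R^n_+\times\mathbb R_+\ \Big|\ y\le\sum_{j=1}^nx_j,\quad x_j+y\le1\ \text{ for } j=1,\dots,n\Big\},$$
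*with $x$ binary and $y$ continuous, has mixed integer rank $n$. For every $t\ge1$, its $t$-branch split rank and its $t$-dimensional lattice rank are both $\lceil n/t\rceil$.*

The last two notions are recalled in the next section.

## 2. Disjunctive cuts

This section reviews earlier work and gives the upper bound in Theorem 1.

Disjunctive cuts are due to Balas [1]. *Split cuts* [5] come from the disjunctions $\pi x\le\pi_0$ or $\pi x\ge\pi_0+1$, where $(\pi,\pi_0)\in\mathbb Z^{n+1}$. The split closure of a rational polyhedron equals its mixed integer closure (Nemhauser and Wolsey [16]; see also [6, Theorem 2]). Several stronger families are also special cases of $k$-term cuts.

- The *$t$-branch split cuts* of Li and Richard [14] impose $t$ split disjunctions at once. They are $2^t$-term cuts.
- The *$k$-disjunctive cuts* of Jörg [13] come from $k$ half-spaces that cover $\mathbb Z^n$. They are $k$-term cuts, as are the cuts from lattice-free polyhedra with $k$ facets.
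- An inequality valid for all the leaves of a branch-and-bound tree with $k$ leaves is a $k$-term cut, whatever splits are used for branching.
- A *$t$-dimensional knapsack cut* [8] for a pure program is valid for all 0,1 points that satisfy $t$ given valid inequalities $\pi^ix\le\pi^i_0$ with integer coefficients. It is a $(t+1)$-term cut: take as terms the convex hull of these points and the half-spaces $\pi^ix\ge\pi_0^i+1$.

We also use *$t$-dimensional lattice cuts* [9]. These are the inequalities valid for $P\cap\{\pi^1x,\dots,\pi^tx\in\mathbb Z\}$ for some $\pi^1,\dots,\pi^t\in\mathbb Z^n$. They include the $t$-branch split cuts.

The closest earlier work is by Dash and Dubey [8]. They showed that the $t$-branch split rank and the $t$-dimensional lattice rank of $C_n$ equal $\lceil n/t\rceil$. They also gave pure programs with $O(n)$ constraints and split rank $\Omega(n)$, and asked whether $n-O(1)$ can be reached with polynomially many constraints. Theorem 3 reaches $n$ with the help of one continuous variable.

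For more general cuts, the available bound comes from counting the constraints of $C_n$ that a derivation can use [3]. Pokutta and Schulz [17] proved a lower bound of $\Omega(n/\log n)$ for an abstract class of cutting-plane operators. For $t$-dimensional knapsack cuts, counting gives $\Omega(n/\log(nt))$ [8], and linear bounds were known for $t\le2$ [8, 11]. For $k$-term cuts, it gives $\Omega(n/\log(nk))$. Theorem 2(i) removes the $\log n$ and finds the leading constant as $k$ grows. In particular, $C_n$ has $t$-dimensional knapsack rank $\Omega(n/\log(t+1))$.

Let $F_d$ denote the set of centers of the $d$-dimensional faces of $[0,1]^n$. The proofs for $C_n$ in [6] and [8] show that if a polytope contains $F_d$, then its closure contains $F_{d+t}$. For $k$-term cuts, this statement fails with $t=O(\log k)$. Indeed, let $a^1,\dots,a^n$ be the rows of a Hadamard matrix and let $k=2n$. The half-spaces $\pm a^i(2x-\mathbf 1)\ge\sqrt n$ cover $\{0,1\}^n$, since $\sum_i(a^i(2x-\mathbf 1))^2=n^2$ at each vertex. They all miss $Conv(F_{n-t})$ when $t<\sqrt{k/2}$, so the closure of this polytope is empty. We will therefore need other invariants.

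The upper bound is Balas's argument for facial disjunctions [1], applied to blocks of variables as in [8].

**Theorem 4.** *Let $t\ge1$. Suppose that each round includes the cuts from all disjunctions that fix at most $t$ binary variables in all possible ways. Then $\lceil n/t\rceil$ rounds produce $Conv(P_I)$.*

*Proof.* Let $R_q$ be the convex hull of the points of $P$ whose first $q$ components are 0 or 1. It is a polyhedron, being the convex hull of finitely many polyhedra with a common recession cone. Let $q<q'\le\min\{q+t,n\}$. Fixing $x_{q+1},\dots,x_{q'}$ at 0,1 values defines a face of the cube. Hence each point of $R_q$ with these values is a convex combination of points of $P$ that have the same values and whose first $q$ components are 0 or 1. Such a point lies in $R_{q'}$. So one round takes any subset of $R_q$ into $R_{q'}$. Since $R_0=P$ and $R_n=Conv(P_I)$, the theorem follows. □

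## 3. Proof of Theorem 1

Let $t=\lfloor\log k\rfloor$. The upper bound is Theorem 4. For the lower bound, consider
$$Q_n\equiv\Big\{(x,y)\in[0,1]^n\times\mathbb R_+\ \Big|\ y\le\sum_{j\in J}x_j+\sum_{j\notin J}(1-x_j)\ \text{ for all }J\subseteq\{1,\dots,n\}\Big\}.$$
We have $Conv((Q_n)_I)=[0,1]^n\times\{0\}$, and $Q_n$ contains $F_1\times\{\frac12\}$.

Up to scaling $y$, this is the part above the cube of a pyramid that Jörg [13] used to show that a single round may need $2^n$ terms. The idea of keeping a point with $y>0$ from one round to the next goes back to Cook, Kannan and Schrijver [5]. We follow the dimension of the faces above which such points survive. A component is *free* in a face of the cube if it is not constant on that face.

**Lemma 1.** *Let $G$ be a face of $[0,1]^n$ and let $0<\varepsilon\le\frac12$. Suppose that a convex set contains $G\times\{0\}$ and a point $(u,h)$ with $u\in G$. Then it contains $(w,\varepsilon h)$ for every $w\in G$ whose free components lie in $[\varepsilon,1-\varepsilon]$.*

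*Proof.* The point $u'=(w-\varepsilon u)/(1-\varepsilon)$ lies in $G$, and $(w,\varepsilon h)=\varepsilon(u,h)+(1-\varepsilon)(u',0)$. □

**Lemma 2.** *Let $d\ge1$, $d+t\le n$ and $h>0$. If $R$ contains $[0,1]^n\times\{0\}$ and $F_d\times\{h\}$, then its $k$-term closure contains $[0,1]^n\times\{0\}$ and $F_{d+t}\times\{2^{-n-1}h\}$.*

*Proof.* Fix a $k$-term disjunction and let $\Pi=Conv(\bigcup_i(R\cap D_i))$. It is enough to show that $\Pi$ contains the two sets. It contains the first because it contains $\{0,1\}^n\times\{0\}$.

Let $G$ be a face of dimension $d+t$, and put $\varepsilon=2^{-n}$. The $2^{d+t}$ points $(v,\varepsilon h)$, with $v$ a vertex of $G$, are covered by $k<2^{t+1}$ terms. So some term $D_i$ contains $S\times\{\varepsilon h\}$ for a set $S$ of more than $2^{d-1}$ vertices of $G$. Let $w$ be the average of $S$. By convexity, $(w,\varepsilon h)\in D_i$.

Let $G'$ be the smallest face containing $S$. It has dimension at least $d$, so it contains a point of $F_d$. Each free component of $G'$ takes both values 0 and 1 on $S$, so the corresponding component of $w$ lies in $[\varepsilon,1-\varepsilon]$. Lemma 1, applied to $R$ and $G'$, gives $(w,\varepsilon h)\in R$. Hence $(w,\varepsilon h)\in\Pi$.

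Now apply Lemma 1 to $\Pi$ and $G$, with $\frac12$ in place of $\varepsilon$. It gives $(z,\varepsilon h/2)\in\Pi$, where $z$ is the center of $G$. □

By induction, whenever $1+rt\le n$, the set $Q_n^r$ contains $F_{1+rt}\times\{h_r\}$ for some $h_r>0$. So $Q_n^r=Conv((Q_n)_I)$ implies $rt\ge n$. This proves Theorem 1.

## 4. Proof of Theorem 2

In this section $p=0$. For part (i), we follow the level sets of a smoothed entropy function and show that each round raises the level by at most $\log k+O(\log\log 8k)$. To do so, we assume that a cut is too deep and construct a vertex of the cube that lies in no term of its disjunction.

### 4.1. Rounding under two equations

Call a function on $[0,1]^n$ a *product* if it has the form $\prod_j\lambda_j(x_j)$, where each $\lambda_j$ is affine and nonnegative on $[0,1]$. Fix $c,g\in\mathbb R^n$ and $z\in[0,1]^n$, and let
$$E\equiv\{x\in[0,1]^n\mid cx=cz,\ gx=gz\}.$$
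The next lemma is inspired by Raghavan's pessimistic estimators [18] and by Bansal's sub-isotropic rounding [2], where concentration is kept as long as the equations are few compared with the fractional variables. We give a direct proof.

**Lemma 3.** *Let $f=f_1+\dots+f_s$ be a sum of $s$ products and let $m\ge3$ be an integer. There is a point $x\in E$ with at most $m$ fractional components such that $f(x)\le s^{2/(m-2)}f(z)$.*

*Proof.* Let $\alpha=1-2/m$ and $\Psi=\sum_if_i^\alpha$. Among the minimizers of $\Psi$ on $E$, choose $x$ with the fewest fractional components. Since $0<\alpha<1$,
$$f(x)\le\Psi(x)^{1/\alpha}\le\Psi(z)^{1/\alpha}\le s^{(1-\alpha)/\alpha}f(z)=s^{2/(m-2)}f(z).$$
Let $J$ index the fractional components of $x$. It remains to show that $|J|\le m$.

Let $G$ be the smallest face of the cube containing $x$. Each $f_i$ either vanishes on $G$ or is positive on its relative interior. Discard those that vanish. For the others, let $u_i\in\mathbb R^J$ be the gradient of $\ln f_i$ at $x$ along $G$. Because $f_i$ is a product, the Hessian of $\ln f_i$ is diagonal with entries $-u_{ij}^2$. Put
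$$M=\sum_if_i(x)^\alpha\,u_iu_i^T,$$
and let $\Lambda$ be the diagonal part of $M$. The Hessian of $\Psi$ at $x$ along $G$ is then $\alpha^2M-\alpha\Lambda$.

Let $V=\{\xi\in\mathbb R^J\mid c_J\xi=g_J\xi=0\}$, so that $\dim V\ge|J|-2$. Since $x$ is a minimizer,
$$\alpha\,\xi^TM\xi\ge\xi^T\Lambda\xi\qquad\text{for all }\xi\in V.\tag{1}$$
Moreover, $\Lambda$ is positive definite on $V$. Otherwise some nonzero $\xi\in V$ is supported on indices $j$ with $M_{jj}=0$. None of the remaining $f_i$ depends on these components. Moving from $x$ along $\xi$ to the boundary of $G$ would then give a minimizer with fewer fractional components.

Let $J'=\{j\in J\mid M_{jj}>0\}$, and let $\hat M$ have entries $M_{jl}/\sqrt{M_{jj}M_{ll}}$ for $j,l\in J'$. This matrix is positive semi-definite with trace $|J'|$. The vectors $\eta=(\sqrt{M_{jj}}\,\xi_j)_{j\in J'}$, for $\xi\in V$, form a subspace of dimension $\dim V$. On this subspace, (1) gives $\eta^T\hat M\eta\ge\|\eta\|^2/\alpha$. Therefore
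$$|J|\ge\operatorname{trace}\hat M\ge(|J|-2)/\alpha,$$
and so $|J|\le2/(1-\alpha)=m$. □

**Lemma 4.** *Let $f$ be a sum of $k\ge2$ products. There is a point $x\in E$ with at most three fractional components such that $f(x)\le2^{14}(\log k)^4f(z)$.*

*Proof.* Let $\sigma=\lceil\log\log k\rceil$ and $m_i=2^i+2$. Lemma 3 gives a point of $E$ with at most $m_\sigma$ fractional components. It increases $f$ by a factor of at most $k^{2/2^\sigma}\le4$.

Suppose that the current point has at most $m_{i+1}$ fractional components. On the smallest face containing it, $f$ is multilinear and nonnegative. Interpolating at the vertices of this face writes $f$ there as a sum of at most $2^{m_{i+1}}$ products. Apply Lemma 3 within the face, with $m=m_i$. We obtain a point of $E$ with at most $m_i$ fractional components, at the cost of a factor
$$2^{2m_{i+1}/2^i}=2^{4+4/2^i}.$$
Do this for $i=\sigma-1,\dots,0$. The last point has at most $m_0=3$ fractional components. The total factor is at most $2^{2+4\sigma+8}\le2^{14}(\log k)^4$. □

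### 4.2. The lower bound

Let $H(u)=-u\log u-(1-u)\log(1-u)$. Put
$$\ell=\log8k,\qquad\delta=\ell^{-2},\qquad L=\log(1/\delta)=2\log\ell,$$
and note that $\ell\ge4$. Define
$$\varphi(u)\equiv H\big(\delta+(1-2\delta)u\big)-H(\delta),\qquad\Phi(x)\equiv\sum_{j=1}^n\varphi(x_j),\qquad K_h\equiv\{x\in[0,1]^n\mid\Phi(x)\ge h\}.$$
The function $\varphi$ is smooth and concave on $[0,1]$, with $\varphi(0)=\varphi(1)=0$ and $|\varphi'|\le L$. Thus each $K_h$ is closed and convex.

The function $H-\varphi$ is also concave. Indeed, $H''(u)=-1/(u(1-u)\ln2)$, and $\delta+(1-2\delta)u$ is at least as close to $\frac12$ as $u$ is, so $H''\le\varphi''$.

The next lemma is a form of the Chernoff bound. We will apply it at a closest point of a convex set, as in Csiszár's argument [7].

**Lemma 5.** *Let $z,w\in[0,1]$. Put $\beta(u)=\varphi(z)+\varphi'(z)(u-z)-\varphi(u)$ and $\theta=\beta'(w)$. Then*
$$(1-z)\,2^{-\theta w}+z\,2^{\theta(1-w)}\le2^{-\beta(w)}.$$

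*Proof.* Let $\mu=1-z+z2^\theta$ and $u=z2^\theta/\mu$. We claim that $\log\mu\le\theta u-\beta(u)$. If $z\in\{0,1\}$, then $u=z$ and equality holds. Otherwise,
$$\theta u-\log\mu=u\log\frac uz+(1-u)\log\frac{1-u}{1-z}=H(z)+H'(z)(u-z)-H(u)\ge\beta(u),$$
where the inequality is the concavity of $H-\varphi$. This proves the claim.

Since $\beta$ is convex and $\beta'(w)=\theta$, we have $\theta u-\beta(u)\le\theta w-\beta(w)$. Hence $\mu\,2^{-\theta w}\le2^{-\beta(w)}$. □

Put
$$\Delta\equiv\log k+4\log\log k+14+9L.$$

**Lemma 6.** *For every $h$, the $k$-term closure of $K_h$ contains $K_{h+\Delta}$.*

*Proof.* Let $z\in K_{h+\Delta}$, and let $cx\le c_0$ be valid for $K_h\cap D_i$ for each term $D_i$ of a $k$-term disjunction. Suppose that $cz>c_0$. Let $g=\nabla\Phi(z)$ and define
$$W=\{v\in\{0,1\}^n\mid cv\ge cz,\ gv\ge gz-3L\},\qquad B(x)=\Phi(z)+g(x-z)-\Phi(x).$$

Consider an index $i$ with $W\cap D_i\ne\emptyset$, and let $U_i=Conv(W\cap D_i)$. Every point of $U_i$ lies in $D_i$ and violates the cut, so it lies outside $K_h$. Hence $\Phi<h$ on $U_i$, and therefore
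$$B(x)>\Delta-3L\qquad\text{for all }x\in U_i.\tag{2}$$
Let $w$ minimize $B$ on $U_i$, and let $\theta=\nabla B(w)=g-\nabla\Phi(w)$. Then $|\theta_j|\le2L$ for all $j$, and $\theta(v-w)\ge0$ for all $v\in U_i$. Define the product
$$f_i(x)=\prod_{j=1}^n\Big((1-x_j)\,2^{-\theta_jw_j}+x_j\,2^{\theta_j(1-w_j)}\Big).$$
It has three properties.

(a) For $v\in W\cap D_i$, we have $f_i(v)=2^{\theta(v-w)}\ge1$.

(b) By Lemma 5 in each component and by (2), we have $f_i(z)\le2^{-B(w)}<2^{3L-\Delta}$.

(c) Changing one component of $x$ within $[0,1]$ multiplies $f_i(x)$ by at most $2^{2L}$.

For the other indices $i$, put $f_i=0$. Let $f=f_1+\dots+f_k$. Since the terms cover $W$, property (a) gives $f\ge1$ on $W$.

By Lemma 4 and (b), there is a point $x\in[0,1]^n$ with $cx=cz$, $gx=gz$ and at most three fractional components, such that
$$f(x)<2^{14}(\log k)^4\,k\,2^{3L-\Delta}=2^{-6L}.$$
Round each fractional $x_j$ up if $c_j\ge0$, and down otherwise. Call the resulting vertex $v$. Then $cv\ge cz$. Also $gv\ge gz-3L$, because $|g_j|\le L$. So $v\in W$. But (c) gives $f(v)\le2^{6L}f(x)<1$, a contradiction. □

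We can now prove part (i). The polytope $C_n$ consists of the points of the cube with $\sum_j\min\{x_j,1-x_j\}\ge\frac12$. Since $\varphi(u)\le L\min\{u,1-u\}$, it contains $K_{L/2}$. By Lemma 6, $C_n^r\supseteq K_{L/2+r\Delta}$ for all $r$.

Let $r$ be the $k$-term rank of $C_n$. Then $r\ge1$ and $C_n^r=\emptyset$. In particular, the center of the cube is not in $K_{L/2+r\Delta}$, so
$$n\,(1-H(\delta))<L/2+r\Delta\le r(\Delta+L/2).$$
We have $H(\delta)\le\delta\log(e/\delta)\le2/\ell$. Since $\log\ell\ge2$,
$$\Delta+L/2=\log k+4\log\log k+14+19\log\ell\le\log k+30\log\ell.$$
Finally, $\ell/(\ell-2)\le2$ and $\ell-2>\log k$. Therefore
$$\frac nr\le\frac{\ell}{\ell-2}\,(\log k+30\log\ell)\le\log k+2+60\log\ell\le\log k+61\log\ell.$$
This proves part (i).

### 4.3. The upper bound

Let $k\ge8$. Put $s=\lfloor\log(k-1)\rfloor$, $b=\lfloor\log(s+1)\rfloor$ and $m=s+b$. Since $s+1\ge\log k$,
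$$m-1\ge\log k+\log\log k-3>0.\tag{3}$$

We use the Hamming code. As $2^b-1\le m$, there is a $b\times m$ matrix over $\mathbb F_2$ whose columns include all nonzero vectors of $\mathbb F_2^b$. Its kernel has $2^s\le k-1$ elements, and every point of $\{0,1\}^m$ is within Hamming distance 1 of one of them. By projection, for every $m'\le m$, the set $\{0,1\}^{m'}$ is covered by at most $k-1$ Hamming balls of radius 1.

For $I\subseteq\{1,\dots,n\}$ and $a\in\{0,1\}^I$, let
$$d_{I,a}(x)=\sum_{j\in I:\,a_j=0}x_j+\sum_{j\in I:\,a_j=1}(1-x_j).$$
Say that $R$ has *property $A(q)$* if $d_{I,a}(x)\ge1$ is valid for $R$ for all $I$ of size $q$ and all $a$. Property $A(0)$ means that $R$ is empty.

**Lemma 7.** *If $R$ has property $A(q)$ and $1\le q\le n-1$, then $R^1$ has property $A(\max\{q-m+1,0\})$.*

*Proof.* Let $m'=\min\{m,q+1\}$. Fix $I$ of size $q+1-m'$ and $a\in\{0,1\}^I$. Choose $J$ of size $m'$ disjoint from $I$.

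Let $a'\in\{0,1\}^J$. Deleting one index from $I\cup J$ leaves a set of size $q$, for which $A(q)$ supplies an inequality. Adding these $q+1$ inequalities gives $q\,(d_{I,a}+d_{J,a'})\ge q+1$ on $R$. Hence $R$ misses the half-space $d_{I,a}+d_{J,a'}\le1$.

Let $a'$ range over the centers of at most $k-1$ balls of radius 1 that cover $\{0,1\}^J$. The corresponding half-spaces, together with the set $\{x\mid d_{I,a}(x)\ge1\}$, cover $\{0,1\}^n$. So $d_{I,a}\ge1$ is a $k$-term cut for $R$. □

Let $P\subseteq[0,1]^n$ be a polytope with no integer point. When $|I|=n-1$, exactly two vertices of the cube violate $d_{I,a}\ge1$, and neither lies in $P$. Taking these two points as terms shows that the inequality is a 3-term cut. So $P^1$ has property $A(n-1)$. By Lemma 7, $P^r$ is empty for $r=1+\lceil(n-1)/(m-1)\rceil$. Part (ii) now follows from (3), and Theorem 2 is proved.

## 5. Proof of Theorem 3

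The constraints of $T_n$ imply $x\in[0,1]^n$, and they force $y=0$ when $x$ is binary. So $Conv((T_n)_I)=[0,1]^n\times\{0\}$. After complementing $x$, the polytope $T_n$ is a pyramid over a lattice-free simplex, as in the examples of [5] and [14], restricted to the cube.

The upper bounds follow from Theorem 4. Lattice cuts include $t$-branch split cuts, and the case $t=1$ gives the mixed integer closure. So it suffices to prove the lower bound for lattice cuts.

For $S\subseteq\{1,\dots,n\}$, let $z^S$ have components $\frac12$ on $S$ and 0 elsewhere. The parity step in the next proof is that of Dash and Dubey [8]. The new point is that only faces through the origin need to be followed.

**Lemma 8.** *Let $h>0$. Suppose that $R$ contains $[0,1]^n\times\{0\}$ and all points $(z^S,h)$ with $|S|\ge d$. Then its $t$-dimensional lattice closure contains $[0,1]^n\times\{0\}$ and all points $(z^S,h/2)$ with $|S|\ge d+t$.*

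*Proof.* Fix $\pi^1,\dots,\pi^t\in\mathbb Z^n$, and let $\Pi=Conv(R\cap\{\pi^1x,\dots,\pi^tx\in\mathbb Z\})$. This set contains $[0,1]^n\times\{0\}$.

Let $|S|\ge d+t$, and let $a_j\in\mathbb F_2^t$ be the vector $(\pi^1_j,\dots,\pi^t_j)$ modulo 2. Choose a basis of the span of $\{a_j\mid j\in S\}$ among these vectors. Expressing their sum in this basis gives a set $U\subseteq S$ with $|U|\le t$ and $\sum_{j\in U}a_j=\sum_{j\in S}a_j$.

Then $\pi^iz^{S\setminus U}$ is an integer for every $i$, and $|S\setminus U|\ge d$. So $(z^{S\setminus U},h)\in\Pi$. Lemma 1, applied to the face with center $z^S$ and with $\varepsilon=\frac12$, gives $(z^S,h/2)\in\Pi$. □

The polytope $T_n$ contains $(z^S,\frac12)$ for every nonempty $S$. By induction, its $r$th lattice closure contains $(\frac12\mathbf 1,2^{-r-1})$ whenever $1+rt\le n$. Its rank is therefore at least $\lceil n/t\rceil$. This proves Theorem 3.

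## 6. Concluding remarks

Table 1 places our results next to the known ones.

| Cuts | Programs | Maximum rank | Source |
|---|---|---|---|
| Chvátal | pure | $\Theta(n^2)$ | [10, 19] |
| mixed integer | pure or mixed | $n$ | [6] |
| $t$-branch split, $t$-dimensional lattice | pure | $\lceil n/t\rceil$ | [8] |
| $t$-branch split, $t$-dimensional lattice | mixed, $n+1$ constraints besides nonnegativity | $\lceil n/t\rceil$ | Theorem 3 |
| $k$-term | mixed | $\lceil n/\lfloor\log k\rfloor\rceil$ | Theorem 1 |
| $k$-term, $k$ large | pure and infeasible | $\dfrac{n}{\log k+\Theta(\log\log k)}+O(1)$ | Theorem 2 |

**Table 1.** Maximum rank with $n$ binary variables

When $k=2^t$, the value in Theorem 1 equals the maximum $t$-dimensional lattice rank. On a given program, however, the two ranks can be far apart. For $T_n$, take a set of $k-1$ indices and the disjunction stating that one of these variables equals 1 or all of them equal 0. It removes these variables from the inequality $y\le\sum_jx_j$. Repeating this shows that the $2^t$-term rank of $T_n$ is at most $\lceil n/(2^t-1)\rceil$, whereas its lattice rank is $\lceil n/t\rceil$.

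Two questions on pure programs are not settled here. The first is the exact maximum $k$-term rank for $k\ge3$, where feasible programs may behave differently from infeasible ones. The second is the question of Dash and Dubey on split rank $n-O(1)$ with polynomially many constraints. For $k=2$, the exact maximum needs no continuous variable.

**Theorem 5.** *The 2-term rank of $C_n$ is $n$.*

*Proof.* Since $C_n\supseteq F_1$, and in view of Theorem 4, it suffices to show that $R\supseteq F_d$ implies $R^1\supseteq F_{d+1}$ for $d<n$. Let $G$ be a face of dimension $d+1$ with center $z$. Then $R$ contains the centers of the facets of $G$, and hence $z$.

Fix a 2-term disjunction and color each vertex $v$ of $G$ by a term containing it. Write $\bar v=2z-v$. If some $v$ and $\bar v$ have the same color, then $z$ lies in that term and satisfies the cuts from this disjunction.

Otherwise, some edge $vw$ of $G$ has ends of different colors. Then $v$ and $\bar w$ share a color, and so do $w$ and $\bar v$. The midpoints of these two pairs are the centers of opposite facets of $G$. Each lies in $R$ and in a term, and $z$ is their average. So again $z$ satisfies the cuts. □

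Finally, Cornuéjols and Li observed that their bound survives when each round is also intersected with the semi-definite closure $N_+$ of Lovász and Schrijver [15]. The same holds for our lower bound on $C_n$.

We use the following fact from Cook and Dash [4] and Goemans and Tunçel [12]. Let $R\subseteq[0,1]^n$ be closed and convex. If every point obtained from $z$ by replacing one component with 0 or with 1 lies in $R$, then $z\in N_+(R)$. The certifying matrix is $\binom1z\binom1z^T+\operatorname{diag}(0,z_1-z_1^2,\dots,z_n-z_n^2)$.

Such a replacement lowers $\Phi$ by at most 1, so $K_{h+1}\subseteq N_+(K_h)$. Since $\Delta\ge1$, Lemma 6 remains true for the intersection of the two closures, and the proof in Sect. 4.2 gives the following.

**Theorem 6.** *For every $k\ge2$, the $k$-term + semi-definite rank of $C_n$ is at least $n/(\log k+61\log\log8k)$.*
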